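\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{Global In-Silico Proportional-Integral Control of Protein Mean and Variance Downstream of an Unknown Ergodic Reaction Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We regulate the mean and the variance of a protein across an infinite cell population when its synthesis is driven by an unknown network, which may be nonlinear, multistable and of any size. The protein is assumed to decay by a first-order reaction and not to act back on the network, and its synthesis propensity is assumed to become stationary in mean square. The inputs are the synthesis and degradation rates of the protein. For a degradation rate confined to a positive interval, we determine exactly the set-points to which some in-silico strategy can make both moments converge. We then prove that two saturated PI loops reach every interior point of this set, from every initial distribution with positive mean and finite variance. Their tuning requires only bounds on the mean propensity, and three of their four gains are arbitrary positive numbers. If the upstream network is stationary, the noise error obeys an explicit transient bound that does not involve its correlation time. The result extends to the simultaneous control of all the genes of an acyclic network with Lipschitz regulation functions. The proofs rest on an exact dissipation identity and use no moment closure. Examples show that the choice of actuators and the absence of feedback both matter.
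\end{abstract}

\section{Introduction}

Feedback can be applied to living cells by a circuit built inside each cell \cite{Aif}, or by a computer that measures the culture and sends one signal to all of it \cite{Milias,Uhlendorf}. In the second, in-silico, approach, the natural regulated quantities are the moments of a protein distribution. The mean sets the expression level and the variance measures how much the cells differ. Two obstacles stand in the way of a general theory: moment equations are rarely closed, and the network that drives a real gene is rarely known.

Briat and Khammash \cite{BK12,BK13,BK18} studied variance control and the lack of closure separately. For the linear mRNA--protein model, they found the admissible pairs of mean and variance, and showed that each is locally stabilized by a PI controller with small gains acting on transcription and mRNA degradation. For a dimerization network, whose moment equations are open, they gave local conditions for regulating a mean, with the unclosed variance viewed as an external input. This leaves open whether the mean and the variance can both be regulated, globally, when the moment equations are neither closed nor known. Regulation of a variance has also been considered for in-vivo circuits \cite{Lim} and for neurons \cite{Cannon}. General low-gain theory \cite{SP} yields gain thresholds that depend on the plant. We know of no earlier result in which one controller regulates both moments globally for all upstream kinetics.

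We answer the question for proteins that decay by a first-order reaction and do not regulate their own synthesis. The inputs are the rates at which the protein itself is made and degraded, so the actuators differ from those of \cite{BK18}. The upstream network may contain any feedback loops of its own. All we ask is that the synthesis propensity become stationary in mean square, as it does in an ergodic network when it has a finite stationary second moment.

The first part of the paper identifies the set-points that can be reached at all. Theorem \ref{th:limit} shows that, when the degradation rate is confined to a positive interval, time-varying inputs produce no limits of the two moments other than those produced by constant inputs.

The second part contains the main result, Theorem \ref{th:main}. A controller made of two saturated PI loops reaches every interior admissible set-point, from every initial distribution with positive mean and finite variance. It measures only the mean and the variance, and can be tuned from bounds on a single number, the mean propensity. Its proportional gains may be arbitrarily large. When the upstream network is stationary, we also bound the transient of the noise error without reference to the time scales of that network.

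The third part extends the result to all the genes of an acyclic network with Lipschitz regulation functions, and examines the hypotheses. The only restriction on the gains cannot be relaxed by more than a factor of two. Moreover, no linear PI law works for all networks if the protein feeds back on its transcription, or if one uses the actuators of \cite{BK18} and allows the promoter to switch.

Several ingredients are known. Conditioning on the upstream history and the resulting Poisson representation are found in \cite{HP,DB}. The stationary noise formula \eqref{eq:Gamma} appears, for instance, in \cite{JWH,McCune}. For constant rates, our dissipation identity reduces to a covariance relation between two reporters with different lifetimes, of the kind used for inference in \cite{JWH}. What we add is its time-varying form, whose supply term involves only measured moments and inputs, and the consequences for control. The controller terms of our Lyapunov function are of Popov and Zames--Falb type \cite{Popov,ZF}.\\

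\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the model and the dissipation identity. Section \ref{sec:control} treats the admissible set-points and their regulation. Networks of controlled genes are considered in Section \ref{sec:net} and counterexamples in Section \ref{sec:sharp}.\\

\noindent\textbf{Notations.} We write $\E[\cdot]$ and $V(\cdot)$ for expectation and variance. The inner product and norm of $L^2(\P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Differential relations between absolutely continuous functions hold almost everywhere.

\section{Preliminaries on gene expression with an upstream network}\label{sec:prel}

\subsection{The model}

The regulated species $\boldsymbol X$ takes part in the reactions
\begin{equation}\label{eq:net}
R_1:\ \boldsymbol\emptyset\xrightarrow{\ u_1(t)\lambda(t)\ }\boldsymbol X,\qquad
R_2:\ \boldsymbol X\xrightarrow{\ u_2(t)\ }\boldsymbol\emptyset .
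\end{equation}
The random process $\lambda$ represents everything upstream and is not affected by the inputs. It may be, for example, the copy number of the mRNA coding for $\boldsymbol X$. Conditionally on the whole path of $\lambda$ and on $X(0)$, molecules are born according to a Poisson process of intensity $u_1\lambda$ and are removed independently at rate $u_2$. This is the precise sense in which $\boldsymbol X$ does not act back on $\lambda$.

The inputs are deterministic, measurable and locally bounded, with
\begin{equation}\label{eq:inputs}
u_1(t)\ge0,\qquad u_2(t)\in[\gamma^-,\gamma^+],\qquad 0<\gamma^-<\gamma^+<\infty .
\end{equation}
In an infinite population of independent cells, feedback from population statistics generates deterministic inputs, so such feedback is included. Throughout, $\E[X(0)]>0$ and $\E[X(0)^2]<\infty$. The variable $X(0)$ may be correlated with $\lambda$.

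\begin{assumption}\label{as:1}
The process $\lambda$ is nonnegative, jointly measurable and bounded in $L^2$. Possibly on an enlarged probability space, there is a nonnegative, jointly measurable, wide-sense stationary and $L^2$-continuous process $(\lambda^\circ(t))_{t\in\R}$, with mean $\theta>0$, such that $\|\lambda(t)-\lambda^\circ(t)\|\to0$ as $t\to\infty$.
\end{assumption}

Let $\ell:=\lambda^\circ/\theta-1$ and $R(s):=\langle\ell(s),\ell(0)\rangle$. By Bochner's theorem, $R(s)=\int e^{i\omega s}S(d\omega)$ for a finite symmetric measure $S$. Define, for $\gamma>0$,
\begin{equation}\label{eq:Gamma}
\Gamma(\gamma):=\gamma\int_0^\infty e^{-\gamma s}R(s)\,ds=\int_\R\frac{\gamma^2}{\gamma^2+\omega^2}\,S(d\omega).
\end{equation}
This function is continuous, and it is either constant or strictly increasing.

\begin{proposition}\label{prop:erg}
Let $Y$ be a nonexplosive, irreducible and positive recurrent reaction network, with stationary distribution $\pi$, started from any state $y_0$. Let $f\ge0$ be nonconstant with $\E_\pi[f^2]<\infty$. Then $\lambda=f(Y)$ satisfies Assumption \ref{as:1}, and $\Gamma$ increases strictly from $0$ to $V_\pi(f)/\E_\pi[f]^2$.
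\end{proposition}
\begin{proof}
Let $Y^\circ$ be a stationary copy. Run $Y$ independently of $Y^\circ$ until they meet, and let them coincide afterwards. They meet almost surely, since the product chain is irreducible and positive recurrent. Stationarity gives $\P[Y(t)=y]\le\pi(y)/\pi(y_0)$, so the variables $f(Y(t))^2$ are uniformly integrable. Hence $\|f(Y(t))-f(Y^\circ(t))\|\to0$. Ergodicity also gives $R(s)\to0$ as $s\to\infty$. Therefore $\Gamma(0^+)=0$ and $\Gamma(\infty)=R(0)>0$.
\end{proof}

\subsection{Main difficulties}

Write $m:=\E[X]$, $\sigma^2:=V(X)$ and $\bar\lambda:=\E[\lambda]$. These moments obey
\begin{equation*}
\dot m=u_1\bar\lambda-u_2m,\qquad
\frac{d\sigma^2}{dt}=2u_1\textnormal{Cov}(\lambda,X)+u_1\bar\lambda+u_2m-2u_2\sigma^2 .
\end{equation*}
For a nonlinear network, the covariance is in general the first term of an infinite hierarchy. It cannot be treated as an external disturbance, because it depends on the past inputs, and this dependence is what makes the variance controllable at a fixed mean. We therefore work with an exact state in $L^2$.

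\subsection{Preliminary results}

The convenient measure of variability is the \emph{excess noise}
\begin{equation*}
c:=\frac{\sigma^2-m}{m^2},
\end{equation*}
which vanishes for a Poisson distribution. Let $\Lambda(t):=\E[X(t)\,|\,\lambda,X(0)]$ and
\begin{equation*}
v:=\frac{u_1}{m},\qquad a:=\bar\lambda v,\qquad A(t):=\int_0^ta,\qquad \xi:=\frac{\Lambda}{m}-1,\qquad \eps:=\frac{e^{-2A}}{m(0)} .
\end{equation*}
Thus $a$ is the rate at which the protein pool is renewed.

\begin{lemma}\label{lem:state}
For all inputs satisfying \eqref{eq:inputs}, we have $m>0$ and
\begin{equation}\label{eq:state}
\frac{d}{dt}\log m=a-u_2,\qquad \dot\xi=v(\lambda-\bar\lambda)-a\xi,\qquad c=\|\xi\|^2-\eps .
\end{equation}
\end{lemma}
\begin{proof}
Let $p(t):=\exp(-\int_0^tu_2)$. Given $\lambda$ and $X(0)$, the variable $X(t)$ is the sum of a binomial variable with parameters $X(0),p(t)$ and an independent Poisson variable with mean $\int_0^tu_1(s)\lambda(s)p(t)p(s)^{-1}ds$. Hence $m\ge m(0)p>0$ and $\dot\Lambda=u_1\lambda-u_2\Lambda$, which gives the first two equations. The conditional variance of $X(t)$ is $\Lambda-X(0)p^2$, so $\sigma^2=m+V(\Lambda)-m(0)p^2$. Since $m=m(0)e^Ap$, the third equation follows.
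\end{proof}

We next describe the long-time behavior of \eqref{eq:state}. Call a \emph{rate} any measurable function $\alpha$ from $\R$ into a compact subset of $(0,\infty)$. For a rate $\alpha$, set
\begin{equation*}
w_t(s):=\alpha(t+s)\exp\Big(-\int_{t+s}^t\alpha\Big),\qquad \xi_\alpha(t):=\int_{-\infty}^0w_t(s)\ell(t+s)\,ds .
\end{equation*}
Each $w_t$ is a probability density on $(-\infty,0]$. The curve $\xi_\alpha$ is bounded and Lipschitz in $L^2$, solves $\dot\xi_\alpha=\alpha(\ell-\xi_\alpha)$, and satisfies
\begin{equation}\label{eq:calpha}
c_\alpha(t):=\|\xi_\alpha(t)\|^2=\int_{-\infty}^0\int_{-\infty}^0w_t(s)w_t(s')R(s-s')\,ds\,ds' .
\end{equation}
For a constant rate $\gamma$, this gives $c_\gamma\equiv\Gamma(\gamma)$.

\begin{lemma}\label{lem:limit}
Let Assumption \ref{as:1} hold. Suppose that $t_n\to\infty$ and that, for some rate $\alpha$,
$$A(t_n+t)-A(t_n)\to\int_0^t\alpha\quad\text{for every }t\in\R .$$
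Then $c(t_n+t)\to c_\alpha(t)$ for every $t\in\R$.
\end{lemma}
\begin{proof}
After a shift of the sequence, we may take $t=0$. Since $A\ge0$, we have $\liminf A(t_n)\ge\int_{-L}^0\alpha$ for every $L$. Hence $A(t_n)\to\infty$ and $\eps(t_n)\to0$. Choose $T$ such that $\bar\lambda\ge\theta/2$ on $[T,\infty)$. By \eqref{eq:state},
\begin{equation*}
\xi(t_n)=e^{A(T)-A(t_n)}\xi(T)+\int_T^{t_n}a(s)e^{A(s)-A(t_n)}\Big(\frac{\lambda(s)}{\bar\lambda(s)}-1\Big)ds .
\end{equation*}
The first term tends to zero. Replacing $\lambda/\bar\lambda-1$ by $\ell$ changes the integral by at most $\delta_T:=\sup_{s\ge T}\|\lambda(s)/\bar\lambda(s)-1-\ell(s)\|$ in norm.

After this replacement, the squared norm of the integral is $\iint R(s-s')W_n(ds)W_n(ds')$, where $W_n$ is the measure on $[T-t_n,0]$ with distribution function $e^{A(t_n+s)-A(t_n)}-e^{A(T)-A(t_n)}$. These functions converge pointwise to $\exp(-\int_s^0\alpha)$, so $W_n$ converges weakly to the probability measure $w_0(s)ds$. As $R$ is bounded and continuous, the double integral tends to $c_\alpha(0)$. Thus $\limsup\big|\|\xi(t_n)\|-c_\alpha(0)^{1/2}\big|\le\delta_T$, and $\delta_T\to0$ as $T\to\infty$.
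\end{proof}

The next identity replaces moment closure. It compares the protein with a fictitious one that has the same upstream history and a constant turnover.

\begin{lemma}[Dissipation identity]\label{lem:id}
Let $\dot\xi=a(\ell-\xi)$ on an interval, with $a$ positive, measurable and locally bounded, and let $\gamma>0$. Then $N:=\|\xi\|^2$ and $D:=\|\xi-\xi_\gamma\|^2$ satisfy
\begin{equation}\label{eq:id}
\dot D=-(a+\gamma)D+(a-\gamma)\Big(N-\Gamma(\gamma)+\frac{\dot N}{a}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Put $p:=\ell-\xi$ and $q:=\ell-\xi_\gamma$. Then
\begin{equation*}
\dot D=2\langle q-p,\,ap-\gamma q\rangle=-(a+\gamma)\|p-q\|^2+(a-\gamma)\big(\|q\|^2-\|p\|^2\big),
\end{equation*}
and $\|p-q\|^2=D$. Expanding $\|\ell\|^2=\|\xi+p\|^2$ and using $\dot N=2a\langle\xi,p\rangle$ gives $\|\ell\|^2-\|p\|^2=N+\dot N/a$. The same computation for $\xi_\gamma$, whose norm is constant, gives $\|\ell\|^2-\|q\|^2=\Gamma(\gamma)$. Subtracting the two relations yields \eqref{eq:id}.
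\end{proof}

The unknown network enters \eqref{eq:id} only through the number $\Gamma(\gamma)$ and the nonnegative storage $D$.

\section{Mean and variance control of a protein with unknown upstream regulation}\label{sec:control}

\subsection{Fundamental limitations}

To a set-point $(\mu_*,\sigma_*^2)$ with $\mu_*>0$ we associate $c_*:=(\sigma_*^2-\mu_*)/\mu_*^2$. Define
\begin{equation*}
\mathcal A:=\left\{(\mu_*,\sigma_*^2):\ \mu_*>0,\ \ \Gamma(\gamma^-)\le c_*\le\Gamma(\gamma^+)\right\}.
\end{equation*}

\begin{theorem}\label{th:limit}
Let Assumption \ref{as:1} hold and let $\mu_*>0$. There exist inputs satisfying \eqref{eq:inputs} for which $(m,\sigma^2)\to(\mu_*,\sigma_*^2)$ if and only if $(\mu_*,\sigma_*^2)\in\mathcal A$.
\end{theorem}
\begin{proof}
If $c_*=\Gamma(\gamma)$ with $\gamma\in[\gamma^-,\gamma^+]$, take $u_1\equiv\mu_*\gamma/\theta$ and $u_2\equiv\gamma$. Then $m\to\mu_*$ and $a\to\gamma$, so $c\to c_*$ by Lemma \ref{lem:limit}.

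Conversely, suppose that the moments converge. By weak-$*$ compactness, there is a sequence $t_n\to\infty$ along which $u_2(t_n+\cdot)$ converges weak-$*$ on compact intervals to a rate $\alpha$ with values in $[\gamma^-,\gamma^+]$. Since $A(t)=\int_0^tu_2+\log(m(t)/m(0))$ and $m\to\mu_*>0$, Lemma \ref{lem:limit} applies and gives $c_\alpha\equiv c_*$.

Assume that the set-point is not in $\mathcal A$. Let $\gamma:=\gamma^-$ if $c_*<\Gamma(\gamma^-)$, and $\gamma:=\gamma^+$ if $c_*>\Gamma(\gamma^+)$. In both cases $(\alpha-\gamma)(c_*-\Gamma(\gamma))\le0$. Lemma \ref{lem:id}, applied to $\xi_\alpha$, then gives $\dot D\le-2\gamma^-D$ on $\R$. As $D$ is bounded and nonnegative, $D\equiv0$. Hence $c_*=\Gamma(\gamma)$, a contradiction.
\end{proof}

\begin{remark}
The convergence of the moments is essential here, as there is no comparison principle. Take $\ell(t)=\cos(\omega t+\Phi)$, with $\Phi$ uniform on $[0,2\pi]$, and $\alpha(t)=\gamma(1+\delta\cos\omega t)$ with $0<\delta<1$. As $\omega\to\infty$, we have $\xi_\alpha(t)\to(\delta/2)\cos\Phi$ uniformly in $t$. Thus $c_\alpha\to\delta^2/8$, while $\Gamma(\gamma^+)\to0$. A resonant input can keep the noise above $\Gamma(\gamma^+)$, but cannot make it converge there.
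\end{remark}

\subsection{Problem formulation}

The constant inputs used above depend on $\theta$ and $\Gamma$, which are unknown. To find them by feedback, consider the errors
\begin{equation*}
e_1:=c_*-c,\qquad e_2:=\log(m/\mu_*),
\end{equation*}
and the control law
\begin{equation}\label{eq:pi}
\begin{array}{lll}
u_1=mv,\quad & v=\varphi_1(I_1+k_1e_1),\quad & \dot I_1=k_2\,v\,(v-I_1),\\[1mm]
 & u_2=\varphi_2(I_2+k_3e_2), & \dot I_2=k_4\,(u_2-I_2).
\end{array}
\end{equation}
Here $\varphi_1$ is the saturation onto an interval $[v^-,v^+]\subset(0,\infty)$ and $\varphi_2$ is the saturation onto $[\gamma^-,\gamma^+]$.

Both loops are PI controllers in automatic reset form, a standard protection against windup \cite{AH}. Away from saturation, $\dot I_1=k_1k_2ve_1$ and $\dot I_2=k_3k_4e_2$. The factor $v$ makes the first integrator run on the time scale of protein turnover. The factor $m$ in $u_1$ decouples the noise loop from the mean loop. Note that the saturated quantity is $u_1/m$, and not $u_1$.

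Equations \eqref{eq:state}--\eqref{eq:pi}, together with $\dot\eps=-2a\eps$, form a differential equation for $(\xi,\eps,e_2,I_1,I_2)$ in $L^2\times\R^4$. Its right-hand side is measurable in time, locally Lipschitz in the state and of linear growth. The closed loop therefore has a unique solution on $[0,\infty)$.

\subsection{Nominal regulation result}

\begin{theorem}[Main regulation result]\label{th:main}
Let Assumption \ref{as:1} hold, let $\mu_*>0$ and let $\Gamma(\gamma^-)<c_*<\Gamma(\gamma^+)$. Denote by $\gamma_*$ the unique solution of $\Gamma(\gamma_*)=c_*$ and put $v_*:=\gamma_*/\theta$. Suppose that
\begin{equation}\label{eq:gains}
v^-<v_*<v^+,\qquad 0<k_2\le\theta,\qquad k_1,k_3,k_4>0 .
\end{equation}
Then, for every $X(0)$ with positive mean and finite variance and all $I_1(0),I_2(0)\in\R$, the closed loop \eqref{eq:net}, \eqref{eq:pi} satisfies
\begin{equation*}
m(t)\to\mu_*,\qquad\sigma^2(t)\to\sigma_*^2,\qquad u_1(t)\to\mu_*v_*,\qquad u_2(t)\to\gamma_* .
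\end{equation*}
\end{theorem}
\begin{proof}
\textbf{Step 1: limit trajectories of the noise loop.} Put $z:=I_1+k_1e_1$. Since $v\in[v^-,v^+]$, the distance from $I_1$ to this interval tends to zero. For large times $a\ge\theta v^-/2$, so \eqref{eq:state} shows that $\xi$ and $\dot\xi$ are bounded. Hence $c$, $I_1$ and $z$ are bounded and Lipschitz.

Let $t_n\to\infty$. Along a subsequence, $(c,I_1,z)(t_n+\cdot)$ converges locally uniformly on $\R$. In Steps 1--3, we denote the limit by $(c,I,z)$, and set $e:=c_*-c$, $v:=\varphi_1(z)$ and $\alpha:=\theta v$. By Lemma \ref{lem:limit} and \eqref{eq:pi}, these bounded Lipschitz functions satisfy, on all of $\R$,
\begin{equation}\label{eq:lim}
c=c_\alpha,\qquad k_1e=z-I,\qquad \dot I=k_2v(v-I),\qquad I\in[v^-,v^+].
\end{equation}
We show that $z\equiv v_*$ and $c\equiv c_*$.

\textbf{Step 2: a Lyapunov function.} Define
\begin{equation}\label{eq:psi}
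h(x):=1-\frac{v_*}{\varphi_1(x)},\qquad\Psi(x):=\int_{v_*}^xh .
\end{equation}
The function $h$ is continuous and nondecreasing, and has the sign of $x-v_*$. So $\Psi$ is convex, and positive except at $v_*$. Let $D:=\|\xi_\alpha-\xi_{\gamma_*}\|^2$. Since $\alpha-\gamma_*=\alpha h(z)$, Lemma \ref{lem:id} reads
\begin{equation*}
\dot D=-(\alpha+\gamma_*)D-h(z)(\theta ve+\dot e).
\end{equation*}
Multiplying by $k_1$ and using \eqref{eq:lim}, we get
\begin{equation*}
\frac{d}{dt}\big[k_1D+\Psi(z)\big]=-k_1(\alpha+\gamma_*)D-\theta v\,h(z)(z-v)-(\theta-k_2)\,v\,h(z)(v-I).
\end{equation*}
We have $h(z)(z-v)\ge0$, because $z-v$ vanishes on $[v^-,v^+]$ and has the sign of $h(z)$ elsewhere. Also $h(z)=h(v)$, and the monotonicity of $h$ gives
$$v\,h(v)(v-I)\ge v\,h(I)(v-I)=\frac1{k_2}\frac{d}{dt}\Psi(I).$$
As $k_2\le\theta$, it follows that
\begin{equation}\label{eq:W}
W:=k_1D+\Psi(z)+\Big(\frac{\theta}{k_2}-1\Big)\Psi(I)\ge0\qquad\text{satisfies}\qquad\dot W\le-k_1\gamma_*D .
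\end{equation}

\textbf{Step 3: every limit trajectory is the equilibrium.} Since $W$ is bounded on $\R$, \eqref{eq:W} gives $\int_\R D<\infty$. As $D$ is Lipschitz, $D(t)\to0$ when $t\to-\infty$. The inequality $|\sqrt c-\sqrt{c_*}|\le\sqrt D$ then gives $e\to0$. By \eqref{eq:lim}, the quantities $z-I$, $v-I$ and $\dot I$ also tend to zero at $-\infty$.

Choose $s_n\to-\infty$ such that $I(s_n)$ converges, say to $\hat v$. Then $\alpha(s_n+\cdot)\to\theta\hat v$ locally uniformly. Dominated convergence in \eqref{eq:calpha} gives $c(s_n)\to\Gamma(\theta\hat v)$. Hence $\Gamma(\theta\hat v)=c_*$, that is, $\hat v=v_*$. Therefore $W(s_n)\to0$. Being nonnegative and nonincreasing, $W$ vanishes identically. So $z\equiv v_*$ and $c\equiv c_*$.

The sequence $t_n$ was arbitrary. Along the original trajectory, we thus have $c\to c_*$, $v\to v_*$ and $a\to\gamma_*$.

\textbf{Step 4: the mean loop.} We have $\dot e_2=a-u_2$. As $I_2$ is bounded, there is $M$ such that $u_2=\gamma^+$ when $e_2\ge M$ and $u_2=\gamma^-$ when $e_2\le-M$. For large times $a\in(\gamma^-,\gamma^+)$, so $e_2$ is bounded. As in Step 1, its time shifts have limits. With $J:=I_2-\gamma_*$, these limits are bounded solutions on $\R$ of
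\begin{equation}\label{eq:planar}
\dot e_2=-\tilde u,\qquad\dot J=k_4(\tilde u-J),\qquad\tilde u:=\varphi_2(\gamma_*+w)-\gamma_*,\qquad w:=J+k_3e_2 .
\end{equation}
Along \eqref{eq:planar},
\begin{equation*}
\frac{d}{dt}\Big[\frac{J^2}{2k_4}+\frac{k_3e_2^2}{2}\Big]=-(\tilde u-J)^2-\tilde u(w-\tilde u)\le0 .
\end{equation*}
If this derivative vanishes identically along a bounded solution, then $\tilde u=J$ is constant, and the constant is zero because $e_2$ is bounded. Since $\gamma^-<\gamma_*<\gamma^+$, this forces $w=0$ and $e_2=0$. By LaSalle's principle, the origin of \eqref{eq:planar} is globally asymptotically stable. It therefore attracts compact sets uniformly, and is the only solution bounded on $\R$.

Hence $m\to\mu_*$ and $u_2\to\gamma_*$. Finally, $\sigma^2=m+m^2c\to\sigma_*^2$ and $u_1=mv\to\mu_*v_*$.
\end{proof}

\subsection{Robust regulation result}

\begin{corollary}[Robust regulation result]\label{cor:rob}
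Let $0<\theta^-\le\theta^+$ and choose
\begin{equation*}
v^-=\gamma^-/\theta^+,\qquad v^+=\gamma^+/\theta^-,\qquad0<k_2\le\theta^-,\qquad k_1,k_3,k_4>0 .
\end{equation*}
Then the conclusions of Theorem \ref{th:main} hold for every upstream process that satisfies Assumption \ref{as:1} with $\theta\in[\theta^-,\theta^+]$, and for every set-point in the interior of its admissible set $\mathcal A$.
\end{corollary}
\begin{proof}
For such a set-point $\gamma^-<\gamma_*<\gamma^+$, which implies \eqref{eq:gains}.
\end{proof}

By Theorem \ref{th:limit}, a strategy with complete knowledge of the network can add only the boundary of $\mathcal A$ to what this one controller achieves.

\subsection{Transient performance}

A multistable network can have very long correlation times. The next bound does not involve them: it depends on the network only through $\theta$ and the distance from $v_*$ to the saturation levels.

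\begin{proposition}\label{prop:speed}
In the setting of Theorem \ref{th:main}, suppose that $\lambda=\lambda^\circ$ on $[0,\infty)$ and $I_1(0)\in[v^-,v^+]$. Put $\rho:=v^+/v^-$, $\Delta:=v^+-v^-$ and $\eta:=\min\{1-v_*/v^+,\ v_*/v^--1\}$. Then, for all $t\ge0$,
\begin{equation}\label{eq:speed}
|c(t)-c_*|\le\frac{B}{\eta}\,e^{-\theta v^-t}+\Big(1+\frac\rho\eta\Big)\frac{\Delta}{k_1},
\end{equation}
where $B:=2\sigma^2(0)/m(0)^2+2c_*+\rho|c(0)-c_*|+(1+\rho)/m(0)$.
\end{proposition}
\begin{proof}
Here $a=\theta v$ and $\dot\xi=a(\ell-\xi)$. Let $z:=I_1+k_1e_1$, let $h,\Psi$ be as in \eqref{eq:psi}, and set $\tilde D:=\|\xi-\xi_{\gamma_*}\|^2-\eps\ge-\eps$. Substituting $N=c+\eps$ and $\dot\eps=-2a\eps$ in \eqref{eq:id} gives
$$\dot{\tilde D}=-(a+\gamma_*)\tilde D-h(z)(ae_1+\dot e_1).$$
Let $\bar\Psi$ be the maximum of $\Psi$ on $[v^-,v^+]$. Since $|h|\le\rho$, we have $\bar\Psi\le\rho\Delta$. The point $K:=I_1+(k_2/\theta)(v-I_1)$ lies in $[v^-,v^+]$, so convexity gives $h(z)(z-K)\ge\Psi(z)-\bar\Psi$. Consequently, $U:=\tilde D+(\Psi(z)-\bar\Psi)/k_1$ satisfies
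\begin{equation*}
\dot U=-(a+\gamma_*)\tilde D-\frac{a}{k_1}h(z)(z-K)\le-aU+\gamma_*\eps .
\end{equation*}
Multiply by $e^A$ and integrate, using $\gamma_*\int_0^\infty e^{-A}\le\rho$. This yields $U\le e^{-A}\big(U(0)+\rho/m(0)\big)$. Moreover, $U(0)\le2\|\xi(0)\|^2+2c_*+\rho|e_1(0)|$, with $\|\xi(0)\|^2=\sigma^2(0)/m(0)^2$. Therefore
$$\Psi(z)/k_1\le U+\eps+\bar\Psi/k_1\le Be^{-\theta v^-t}+\rho\Delta/k_1 .$$
Outside $[v^-,v^+]$ we have $|h|\ge\eta$, so $\Psi(z)\ge\eta(k_1|e_1|-\Delta)$. The two inequalities give \eqref{eq:speed}.
\end{proof}

\subsection{Example}

Let $\lambda$ be a constitutively transcribed mRNA with rates $k_r$ and $\gamma_r$. Then $\theta=k_r/\gamma_r$ and $\Gamma(\gamma)=\gamma/(\theta(\gamma+\gamma_r))$. With $u_1=k_p$ and $u_2=\gamma_p$, this is the stationary relation $\sigma^2=m(1+k_p/(\gamma_p+\gamma_r))$ used in \cite{BK18}.

Now let $\lambda$ be the dimer count of the dimerization network of \cite{BK18}, with constant positive rates, acting as a catalyst for the synthesis of $\boldsymbol X$. That network is ergodic with finite moments \cite{BK18}, so Proposition \ref{prop:erg} applies, although the moment equations are open. If the stationary mean of $\lambda$ lies in $[\theta^-,\theta^+]$ in both cases, the controller of Corollary \ref{cor:rob} serves both systems with the same gains. Under the same condition, it also serves a protein placed downstream of an ergodic toggle switch or oscillator.

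\section{Mean and variance control of all the genes of an acyclic network}\label{sec:net}

Consider species $\boldsymbol X_1,\ldots,\boldsymbol X_n$, each of the form \eqref{eq:net}, with
$$\lambda_i=f_i(Y,X_1,\ldots,X_{i-1}),$$
where the $f_i$ are nonnegative and globally Lipschitz. The environment $Y$ is a jointly measurable vector process, bounded in $L^2$ and not affected by the genes. We assume that $\|Y(t)-Y^\circ(t)\|\to0$ for a jointly measurable, strictly stationary, $L^2$-continuous process $Y^\circ$ on $\R$. The coupling in Proposition \ref{prop:erg} provides $Y^\circ$ when $Y$ is a network as in that proposition with finite stationary second moments. Each gene has its own controller \eqref{eq:pi}, which reads only the moments of that gene.

Define a stationary reference network recursively. Given $(Y^\circ,X_1^\circ,\ldots,X_{i-1}^\circ)$, let $\lambda_i^\circ:=f_i(Y^\circ,X_1^\circ,\ldots,X_{i-1}^\circ)$, with mean $\theta_i$ and function $\Gamma_i$. Call gene $i$ \emph{tuned} if $\theta_i>0$ and its set-point and controller satisfy the conditions of Theorem \ref{th:main} for $\theta_i$ and $\Gamma_i$. In that case, let $X_i^\circ$ be the stationary response to $\lambda_i^\circ$ under the limiting constant inputs of that theorem.

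\begin{theorem}\label{th:net}
Suppose that every gene is tuned and that every $X_i(0)$ has positive mean and finite variance. Then all $n$ means and all $n$ variances converge to their set-points. Moreover, the law of $(X_1,\ldots,X_n)(t)$ converges in total variation to that of $(X_1^\circ,\ldots,X_n^\circ)(0)$.
\end{theorem}
\begin{proof}
We show by induction that $(Y^\circ,X_1^\circ,\ldots,X_i^\circ)$ is strictly stationary and $L^2$-continuous, that $X_i$ is bounded in $L^2$, and that $\|X_i(t)-X_i^\circ(t)\|\to0$. Suppose that this holds before index $i$. Since $f_i$ is Lipschitz, $\lambda_i$ satisfies Assumption \ref{as:1}. Theorem \ref{th:main} then gives the convergence of the two moments of $X_i$, and of its inputs to constants $u_1^*,\gamma_*$. We now drop the index $i$.

Let $\Pi$ be a Poisson measure on $\R\times(0,\infty)^2$ with intensity $ds\,dr\,e^{-q}dq$, independent of the initial states and of everything upstream. We can realize $X(t)$ as $\Pi(G_t)$ plus the number of surviving initial molecules, and $X^\circ(t)$ as $\Pi(G_t^\circ)$, where
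\begin{align*}
G_t&:=\Big\{0\le s\le t,\ \ r\le u_1(s)\lambda(s),\ \ q>\int_s^tu_2\Big\},\\
G_t^\circ&:=\big\{s\le t,\ \ r\le u_1^*\lambda^\circ(s),\ \ q>\gamma_*(t-s)\big\}.
\end{align*}
The second construction commutes with time shifts, which gives joint stationarity.

If a set $G$ is determined by the upstream variables and has intensity $M$, then $\E[\Pi(G)^2]=\E[M+M^2]$. The intensity of $G^\circ_t$ is in $L^2$, and that of $G^\circ_{t+\delta}\triangle G^\circ_t$ has norm $O(\delta)$. So $X^\circ$ is $L^2$-continuous. The intensity $M_t$ of $G_t\triangle G_t^\circ$ satisfies
\begin{align*}
\|M_t\|\le{}&\int_0^t\|u_1(s)\lambda(s)-u_1^*\lambda^\circ(s)\|\,e^{-\gamma^-(t-s)}ds\\
&+u_1^*\|\lambda^\circ(0)\|\Big(\int_0^t\big|e^{-\int_s^tu_2}-e^{-\gamma_*(t-s)}\big|ds+\frac{e^{-\gamma_*t}}{\gamma_*}\Big),
\end{align*}
which tends to zero by dominated convergence in the variable $t-s$. The number of surviving initial molecules has second moment at most $\E[X(0)^2]e^{-\gamma^-t}$. Hence $\|X(t)-X^\circ(t)\|\to0$, which completes the induction. As the copy numbers are integers, $\P[X_i(t)\ne X_i^\circ(t)\text{ for some }i]\to0$.
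\end{proof}

No separation of time scales between the $2n$ loops is needed.

\section{Role of the hypotheses}\label{sec:sharp}

\subsection{The reset gain}

\begin{proposition}
Let $k_2>2\theta$, $\omega>0$ and $\lambda(t)=\theta(1+\cos(\omega t+\Phi))$, with $\Phi$ uniform on $[0,2\pi]$. Let the other hypotheses of Theorem \ref{th:main} hold. Then the regulated equilibrium is unstable for all sufficiently large $k_1$.
\end{proposition}
\begin{proof}
Let $X(0)$ be Poisson given $\Phi$, with mean $m(0)(1+\Re[\zeta(0)e^{i\Phi}])$ and $|\zeta(0)|\le1$. Then $X(t)$ is Poisson given $\Phi$, with mean $m(1+\Re[\zeta e^{i(\omega t+\Phi)}])$, where $\dot\zeta=-i\omega\zeta+a(1-\zeta)$. Thus $c=|\zeta|^2/2$, and the noise loop is an autonomous system in $(\zeta,I_1)$.

At the equilibrium $\zeta_*=\gamma_*/(\gamma_*+i\omega)$, the transfer function from $a$ to $c$ is $g/((s+\gamma_*)^2+\omega^2)$, with $g:=\gamma_*\omega^2/(\gamma_*^2+\omega^2)$. That of the controller, from $e_1$ to $a$, is $\theta k_1(1+k_2v_*/s)$. With $\kappa:=\theta k_1g$, the characteristic polynomial is
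$$s^3+2\gamma_*s^2+(\gamma_*^2+\omega^2+\kappa)s+\kappa\gamma_*k_2/\theta .$$
By the Routh--Hurwitz test, it has roots with positive real part when $\kappa(k_2/\theta-2)>2(\gamma_*^2+\omega^2)$.
\end{proof}

\subsection{The choice of actuators and the absence of feedback}

We now consider linear PI laws $u=K_Pe+K_I\int e$, with $e=(\mu_*-m,\ \sigma_*^2-\sigma^2)^T$. This is the class used in \cite{BK18} when the saturations are inactive. The obstruction below is the classical determinant condition for integral control \cite{Morari}.

\begin{proposition}
In each of the following situations, there are two first-order networks and a set-point, attained by constant inputs in both, such that no pair $(K_P,K_I)$ makes the corresponding equilibrium of the moment equations exponentially stable for both networks.
\begin{enumerate}[(a)]
\item The inputs are the transcription rate $k_r$ and the mRNA degradation rate $\gamma_r$, and the promoter may switch on and off.
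\item The inputs are the translation rate $k_p$ and the protein degradation rate $\gamma_p$, and the protein may activate its own transcription.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(F,G,H)$ be the linearized moment equations at the equilibrium. In all the examples below, $F$ is Hurwitz. The Jacobian of the steady-state map is $\mathcal J:=-HF^{-1}G$, and
$$\det\begin{bmatrix}F-GK_PH&GK_I\\-H&0\end{bmatrix}=\det F\,\det\mathcal J\,\det K_I .$$
Exponential stability therefore requires $\det\mathcal J\,\det K_I>0$. In the examples, the stationary mean has a positive derivative in the first input. So $\det\mathcal J$ has the sign of the derivative of $c$ in the second input at fixed mean, and it suffices to exhibit opposite signs. Let $\eta_{ij}$ denote stationary covariances divided by products of means, with indices $0,1,2$ for promoter, mRNA and protein. The protein variance equation gives $c=\eta_{12}$.

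(a) Take $(\mu_*,\sigma_*^2)=(8,36)$, so that $c_*=7/16$. Let $\gamma_p=1$ and $x:=1/(1+\gamma_r)$. In the first network the promoter is always on and $k_p=8$, which gives $c=x$. In the second, $k_p=1$ and the promoter switches at rate $1/2$ in each direction. Its stationary equations are
$$\eta_{01}=1-x,\qquad\eta_{02}=\eta_{01}/2,\qquad\eta_{11}=1/8+\eta_{01},\qquad\eta_{12}=x\eta_{11}+(1-x)\eta_{02}.$$
Hence $c=x/8+(1-x^2)/2$. In $(0,1)$, this equals $7/16$ only at $x=1/2$, where $dc/dx=-3/8$. The two signs are opposite.

(b) Take $(\mu_*,\sigma_*^2)=(1,7/4)$, so that $c_*=3/4$. Let $\gamma_r=1$, and let transcription have propensity $k_r+\beta X$. At protein mean $1$, the mRNA mean is $k_r+\beta$ and the loop gain is $L:=\beta/(k_r+\beta)<1$. The stationary equations
$$\eta_{11}=\frac1{k_r+\beta}+L\eta_{12},\qquad\eta_{22}=1+\eta_{12},\qquad(1+\gamma_p)\eta_{12}=\gamma_p\eta_{11}+L\eta_{22}$$
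give
$$c=\frac{\gamma_p/(k_r+\beta)+L}{(1-L)(1+\gamma_p)} .$$
For $(k_r,\beta)=(2/3,0)$, we get $c=3\gamma_p/(2+2\gamma_p)$, which is increasing. For $(k_r,\beta)=(2,2)$, we get $c=(2+\gamma_p)/(2+2\gamma_p)$, which is decreasing. Both equal $3/4$ at $\gamma_p=1$.
\end{proof}

\subsection{Concluding remarks}

When a protein does not feed back on its own synthesis and both its synthesis and its degradation are actuated, its mean and variance can be regulated with no model of the upstream network beyond bounds on its mean propensity. Our results concern infinite populations with exact and continuous measurements; sampling, delays and finite populations are not treated. We also do not know whether Theorem \ref{th:main} remains true for $\theta<k_2\le2\theta$.

\end{document}
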